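# Minimax-Optimal Active Collaborative Sensing for Energy Breakdown

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy breakdown tells a household how much each appliance consumes. Collaborative sensing infers it from monthly bills and a few permanent sub-meters by completing a tensor of low CP rank. Jia, Batra, Wang and Whitehouse proposed to place the sub-meters actively. Their guarantee compares two upper bounds on the error, at two entries and one month ahead, assuming that the fitting procedure converges to the true factors.

We determine the best achievable error over the whole deployment when the seasonal pattern repeats. For $N$ appliances, rank $r$, $T$ months and $K\gtrsim Nr$ sensors, its order is
$$\sigma\sqrt{\frac{r(N+r)}{KT}}+\kappa\sigma_0\sqrt{\frac rT}.$$
Here $\sigma$ and $\sigma_0$ are the noise levels of sensors and bills, and $\kappa$ measures the amplification of bill errors. A single policy attains this order for every fixed finite $\ell_q$ mean of the appliance errors, and no adaptive policy improves on it. No incoherence, eigengap or initialization condition is needed. For the worst appliance, the policy is within a factor $O(\log N)$ of optimal, and within a constant when $N\gtrsim r\log^2N$. We also find the optimal rate of passive deployment for every $q$.

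## 1 Introduction

A utility bill reports what a home used in total, while decisions about saving energy concern individual appliances. Metering every appliance is too expensive. Collaborative sensing therefore meters a few ⟨home, appliance⟩ pairs and predicts the others from a low-rank model.

Jia et al. [1] asked where these sensors should go. Their algorithm, ActSense, instruments the pairs with the largest uncertainty score. Their main result is
$$UB(E_A(t+1))\le UB(E_O(t+1)).$$
The two sides bound the next month's error at two entries, after the choice of ActSense and after a competing choice. An inequality between upper bounds does not order the errors themselves. The proof also assumes an initialization from which alternating least squares converges linearly to the true factors. Its last step uses that the chosen pair dominates in both terms of the score, whereas the rule maximizes only their sum. This leaves the following question: *is there a policy whose actual error on the whole tensor is as small as that of any other policy with the same budget?*

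Three features make the question difficult. First, appliances may have nearly identical profiles, so the CP factors need not be stably identifiable. Second, a fit that is accurate on average can be poor on a few appliances, and the bills do not reveal which ones. Third, sensors cannot be moved, and each month spent deciding on a sensor is a month of its readings lost.

Our policy, HalfSense, uses the bills to choose informative homes. It then fits the appliances jointly and estimates the error of each from held-out readings. It finalizes the more certain half and adds sensors to the other half.

We prove that HalfSense is minimax optimal among all adaptive policies and estimators for each fixed finite $q$ (Theorem 1). We also determine when adaptivity helps (Theorem 2). For the average error it gains only a constant. For the worst appliance, passive deployment has complexity $r^2N$, against at most $r(N+r\log^2N)$ for HalfSense. These guarantees are worst-case and statistical, and Section 5 states their limits.

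## 2 Related Work

Constrained CP models for aggregated data were developed in GRATE [2] and PREMA [3], which take the observed entries as given. ReCo [4] studies when to move sensor kits that can be relocated. We know of no minimax analysis of the permanent-sensor problem of [1].

In adaptive tensor completion, Krishnamurthy and Singh [5] and Haselby et al. [6] prove exact recovery from noiseless entries under incoherence. The guarantee in [6] also imposes a Kruskal-rank condition on submatrices of one factor. Sørensen and De Lathauwer [7] give conditions for exact recovery from fibers. With noise, optimal rates are known for a cross-shaped design in the Tucker model [8], and for random entries under incoherence [9, 10]. These results do not treat permanent sensors or control the error of each slice through adaptive placement. Zhang and Kileel [11] bound the entropy of CP tensors without conditioning assumptions, with a logarithm of the ambient dimension. We avoid that logarithm by combining Warren's theorem [12], used as in [13], with Dudley's packing argument [14].

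The closest allocation method is that of Locatelli, Carpentier and Valko [15], who distribute samples among separate low-rank matrices according to estimated errors. We borrow their use of products of independent residuals. Learning from a pool of tasks and removing those already solved comes from collaborative PAC learning [16], and fixed halving is familiar from bandits [17]. Our choice of homes adapts the iterated partitions of [18, 19], which rest on the work of Marcus, Spielman and Srivastava [20]. We use the discrepancy theorem of [21] for each partition.

## 3 Methodology

We define the problem, describe the estimator and its uncertainty, and then state the policy and its guarantee. Complete proofs are in the Supplementary. The symbols $C$, $\lesssim$ and $\gtrsim$ involve absolute constants only, and $\|\cdot\|$ is the Euclidean or operator norm.

### 3.1 Problem Statement

There are $M$ homes, $N$ appliances and $T$ months. As in [1], the mean consumption is the triple product $e_{ijt}=\langle h_i,a_j,s_t\rangle$ of nonnegative factors in $\mathbb R^r$.

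**• Time-series data.** The season factors repeat with a known period $p$. We call $p$ consecutive months a cycle. Appliance $j$ is described by the slice $E_j=H\,\mathrm{diag}(a_j)S^\top\in\mathbb R^{M\times p}$, where $H$ and $S$ have rows $h_i$ and $s_t$.

**• Sensor installation.** A sensor on the pair $(i,j)$ reports $e_{ijt}$ plus noise in every month from its installation onward. At most $K$ sensors are installed, and at most one per pair.

**• Aggregate readings.** Each month, every home reports $\sum_je_{ijt}$ plus noise. We write $B=\sum_jE_j$.

The noises are independent centered Gaussians, with variances at most $\sigma^2$ for sensors and $\sigma_0^2$ for bills. The lower bounds use these variances exactly.

Let $\mathcal E_\kappa$ be the set of such tensors for which
$$E_jE_j^\top\preceq\kappa^2BB^\top,\qquad E_j^\top E_j\preceq\kappa^2B^\top B\qquad\text{for all }j.\tag{1}$$
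Some finite $\kappa$ works whenever $H$ and $S$ have full column rank, whatever the appliance factors. With exact bills, the value of $\kappa$ does not enter our bounds.

A *policy* chooses installations using all earlier readings and its own randomness. After month $T$ it outputs estimates $\hat E_j$. Define
$$\mathrm{RMSE}(j)=\frac{\|\hat E_j-E_j\|_F}{\sqrt{Mp}},\qquad R_q=\Big(\frac1N\sum_j\big(\mathbb E\,\mathrm{RMSE}(j)\big)^q\Big)^{1/q}.$$
Thus $R_1$ is the expected Mean RMSE of [1] with the months pooled, and $R_\infty=\max_j\mathbb E\,\mathrm{RMSE}(j)$. The risk $R_q$ is nondecreasing in $q$.

Put $L=\lfloor\log_2N\rfloor+1$. Throughout, $N\ge2$, $2\le r\le p\le M$ and $\kappa\ge4/N$. Except in Proposition 3, we also assume
$$C_0Nr\le K\le M/2,\qquad T\ge40pL.\tag{2}$$
The unoptimized value $C_0=230400$ suffices. Proposition 3 shows that a budget of order $Nr$ is necessary.

### 3.2 Energy Tensor Completion

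Let $\bar B$ be the average of the bills over the first $y_0=\lfloor T/(2p)\rfloor$ cycles. Let $U\in\mathbb R^{M\times r}$ and $V\in\mathbb R^{p\times r}$ hold its leading left and right singular vectors. We estimate the small matrices $X_j=U^\top E_jV$, which again form a tensor of CP rank at most $r$.

The first lemma selects homes at all budget levels simultaneously.

**Lemma 1.** *Let $u_i$ be the rows of $U$, and let $\nu_*$ be the largest integer with $2^{\nu_*}\le M/(3200r)$. Given $U$, there is a martingale $w^0,\dots,w^{\nu_*}$ in $\mathbb R_+^M$, with $w^0=(1,\dots,1)$, such that every realization satisfies*
$$|\operatorname{supp}w^\nu|\le\frac{3M}{2^\nu},\qquad \max_iw_i^\nu\le2^\nu,\qquad\sum_iw_i^\nu u_iu_i^\top\succeq\tfrac12I.$$

For a per-appliance budget $k\in[19200r,M/2]$, let $\nu(k)$ be the least $\nu$ with $3M/2^\nu\le k$. Then $2^{\nu(k)}<6M/k$, so $\nu(k)\le\nu_*$. Put $W=\mathrm{diag}(w^{\nu(k)})$.

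Suppose appliance $j$ is metered in all homes of positive weight during a block of $y$ cycles. Let $\bar E_j$ contain the averaged readings, with zeros in the other rows. Its *block estimate* is
$$Y_j=(U^\top WU)^{-1}U^\top W\bar E_jV.$$

We consider three consecutive blocks, with estimates $Y_j,Y_j',Y_j''$. Let $\mathcal F$ be the σ-field generated by all the weights and all readings before these blocks. Let $\mathcal A$ be an $\mathcal F$-measurable set of $n$ appliances, each metered as above.

**Lemma 2.** *There is a random variable $\beta$, determined by $\bar B$ and the weights and common to all $j$, $k$ and blocks, such that*
$$\mathbb E\beta\le40\kappa\sigma_0\sqrt{rMp/T},\qquad\|E_j-UX_jV^\top\|_F\le\beta.$$
*For $j\in\mathcal A$, the three block estimates equal $X_j+D_j$ plus noises $Z_j,Z_j',Z_j''$, where $D_j$ is $\mathcal F$-measurable and $\|D_j\|_F\le\beta$. Given $\mathcal F$, all these noise matrices are independent centered Gaussians with covariance at most $\tau^2I$, where $\tau^2=12M\sigma^2/(ky)$.*

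The joint fit $(\hat X_j)_{j\in\mathcal A}$ is a Frobenius-nearest point to $(Y_j)_{j\in\mathcal A}$ in the closure of the $r\times r\times n$ tensors of CP rank at most $r$. Ties are broken measurably. Its error does not depend on how well the factors are identified.

**Lemma 3.** *There is a random variable $\Gamma\ge0$ with $\mathbb E[\Gamma\mid\mathcal F]\lesssim\tau\sqrt{r(n+r)}$ and $\operatorname{Var}(\Gamma\mid\mathcal F)\le\tau^2$ such that*
$$\Big(\frac1n\sum_{j\in\mathcal A}\|\hat X_j-X_j\|_F^2\Big)^{1/2}\le2\beta+\frac{2\Gamma}{\sqrt n}.$$

### 3.3 Uncertainty Quantification

Lemma 3 controls only an average. To locate the poorly fitted appliances, we use the two held-out blocks and define
$$\mathrm{Unc}(j)=\langle Y_j'-\hat X_j,\;Y_j''-\hat X_j\rangle.\tag{3}$$
A block estimate has noise of size up to $\tau r$. Nevertheless, the score detects errors of the smaller size $\tau\sqrt r$.

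**Lemma 4.** *There are random variables $\zeta_j\ge0$, $j\in\mathcal A$, with $\mathbb E[\zeta_j\mid\mathcal F]\lesssim\tau\sqrt r$ and the following property. Whenever at least $n/2$ members of $\mathcal A$ have score at least $\mathrm{Unc}(j)$,*
$$\|\hat X_j-X_j\|_F\le9\beta+\frac{C\tau r}{\sqrt n}+\zeta_j.$$

### 3.4 Active Collaborative Sensing

For $\ell=1,\dots,L$, set
$$N_\ell=\Big\lfloor\frac N{2^{\ell-1}}\Big\rfloor,\qquad\alpha_\ell=\frac15\Big(\frac1{\ell^2}+\frac1{(L+1-\ell)^2}+\frac1L\Big),$$
$$k_\ell=\frac{\alpha_\ell K}{N_\ell},\qquad y_\ell=\Big\lfloor\frac{\alpha_\ell T}{8p}\Big\rfloor.$$

**Algorithm 1: HalfSense**

1. Observe the bills for $y_0$ cycles. Compute $U,V$, draw the weights of Lemma 1, and set $\mathcal A_1=\{1,\dots,N\}$.
2. For $\ell=1,\dots,L$, use four blocks of $y_\ell$ cycles:
   - In the first block, install the missing sensors on $\operatorname{supp}w^{\nu(k_\ell)}\times\mathcal A_\ell$.
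   - From the other three blocks, compute the joint fit on $\mathcal A_\ell$ and the scores (3).
   - Let $\mathcal A_{\ell+1}$ consist of the $\lfloor N_\ell/2\rfloor$ appliances with the largest scores.
   - Finalize each other $j\in\mathcal A_\ell$ by setting $\hat E_j=U\hat X_jV^\top$.

We have $|\mathcal A_\ell|=N_\ell$ and $N_L=1$, so every appliance is finalized. Since $\sum_\ell\alpha_\ell<1$, the policy uses at most $K$ sensors and $T$ months. By (2),
$$k_\ell\ge\frac{2^{\ell-1}K}{5\ell^2N}\ge\frac K{12N}\ge19200r,\qquad y_\ell\ge\frac{\alpha_\ell T}{16p},$$
so the lemmas apply in every round. Spreading the installations over their blocks requires at most $\lceil16K/T\rceil$ per month. The policy does not need to know $\sigma$, $\sigma_0$, $\kappa$ or $q$.

### 3.5 Convergence Analysis

**Theorem 1.** *(a) For every tensor in $\mathcal E_\kappa$ and every $q\in[1,\infty]$, HalfSense satisfies*
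$$R_q\lesssim\sigma\,\frac{\sqrt{rN}+r\min\{q^2,L\}}{\sqrt{KT}}+\kappa\sigma_0\sqrt{\frac rT}.$$
*(b) Every policy satisfies*
$$\sup_{\mathcal E_\kappa}R_1\gtrsim\sigma\sqrt{\frac{r(N+r)}{KT}}+\kappa\sigma_0\sqrt{\frac rT}.$$

In particular, for every competing policy $O$,
$$\sup_{\mathcal E_\kappa}R_q(\text{HalfSense})\le C\min\{q^2,L\}\,\sup_{\mathcal E_\kappa}R_q(O).$$
The factor $\min\{q^2,L\}$ can be dropped when $N\ge rL^2$. Both sides are actual errors on the entire tensor. The competitor may use any estimator and faces no monthly installation limit.

*Proof sketch.* Lemma 4 bounds an appliance's error in the round that finalizes it. The terms $\tau\sqrt r$ are summable over rounds because the sensors concentrate on fewer and fewer appliances. The term $\tau r/\sqrt n$ grows at most like $\min\{\ell^2,L\}$, but it affects only a fraction $2^{1-\ell}$ of the appliances. This gives (a). For (b), we perturb in turn the appliance factors, the common basis of the slices, and the individual homes. The full proof is in the Supplementary.

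## 4 Theoretical Evaluation

### 4.1 Baseline Algorithms

Call a policy *passive* if its installations depend only on the bills and its own randomness. Its estimator is unrestricted. The Random baseline of [1] is an example.

**Theorem 2.** *For each $q\in[1,\infty]$, up to constants depending only on $q$,*
$$\inf_{\rm passive}\ \sup_{\mathcal E_\kappa}R_q\asymp\sigma\sqrt{\frac{rN+r^2N^{\max\{0,\,1-2/q\}}}{KT}}+\kappa\sigma_0\sqrt{\frac rT}.$$

Reacting to sensor readings therefore gains at most a constant for $q\le2$. For every $q>2$ it can gain a power of $N$.

### 4.2 Budget Size

Suppose the bills are exact and the target is $R_\infty\le\varepsilon$. Within the regime (2), passive deployment needs order $\sigma^2r^2N/(\varepsilon^2T)$ sensors. HalfSense needs at most order $\sigma^2r(N+rL^2)/(\varepsilon^2T)$. The saving is a factor of order at least $\min\{r,N/L^2\}$.

The minimum budget in (2) cannot be reduced in order.

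**Proposition 3.** *If $K<(N-1)r$, every policy has $\sup_{\mathcal E_\kappa}R_1=\infty$, even without noise.*

## 5 Discussions

**• Worst appliance.** For $q=\infty$ and $N<rL^2$, our upper and lower bounds can differ by a factor of order up to $\log N$. We have not closed this gap.

**• Scope.** Theorem 1 concerns a new policy and compares worst-case risks. It makes no claim about ActSense itself, or about dominance on each individual tensor. We assume that seasons repeat exactly, whereas [1] uses approximate repetition as a regularizer. The norm bounds of [1] are not needed for our upper bounds. The lower bounds in Theorems 1 and 2 use finitely many tensors, so they persist under sufficiently large norm bounds.

**• Computation.** We do not give polynomial-time algorithms for the weights or the nearest low-rank tensor. The constants are large, and we report no experiments.

## 6 Conclusion

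We found the minimax error of active sensor deployment with repeating seasons for every finite $\ell_q$ mean of the appliance errors. It is attained by repeatedly directing new sensors to the more uncertain half of the appliances. Comparison with the passive rate shows that the benefit of adaptivity lies in the appliances that are hardest to predict.

## References

[1] Y. Jia, N. Batra, H. Wang, K. Whitehouse. Active collaborative sensing for energy breakdown. CIKM, 2019.

[2] A. Zamzam, B. Yang, N. Sidiropoulos. GRATE: Granular recovery of aggregated tensor data by example. arXiv:2003.12666.

[3] F. Almutairi, C. Kanatsoulis, N. Sidiropoulos. PREMA: Principled tensor data recovery from multiple aggregated views. arXiv:1910.12001.

[4] H. Chen, Y. Tong, Y. Chen. ReCo: When to relocate sensor kits under deployment constraints. arXiv:2609.35075.

[5] A. Krishnamurthy, A. Singh. Low-rank matrix and tensor completion via adaptive sampling. NIPS, 2013.

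[6] C. Haselby, M. Iwen, S. Karnik, R. Wang. Tensor Deli: Tensor completion for low CP-rank tensors via random sampling. arXiv:2403.09932.

[7] M. Sørensen, L. De Lathauwer. Fiber sampling approach to canonical polyadic decomposition and application to tensor completion. SIAM J. Matrix Anal. Appl., 2019.

[8] A. Zhang. Cross: Efficient low-rank tensor completion. Ann. Statist., 2019.

[9] D. Xia, M. Yuan, C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. arXiv:1711.04934.

[10] C. Cai, G. Li, H. V. Poor, Y. Chen. Nonconvex low-rank tensor completion from noisy data. arXiv:1911.04436.

[11] Y. Zhang, J. Kileel. Covering number of real algebraic varieties and beyond. arXiv:2311.05116.

[12] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

[13] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

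[14] R. Dudley. Central limit theorems for empirical measures. Ann. Probab., 1978.

[15] A. Locatelli, A. Carpentier, M. Valko. Active multiple matrix completion with adaptive confidence sets. AISTATS, 2019.

[16] A. Blum, N. Haghtalab, A. Procaccia, M. Qiao. Collaborative PAC learning. NIPS, 2017.

[17] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.

[18] S. Nitzan, A. Olevskii, A. Ulanovskii. Exponential frames on unbounded sets. Proc. AMS, 2016.

[19] M. Dolbeault, A. Cohen. Optimal pointwise sampling for $L^2$ approximation. arXiv:2105.05545.

[20] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II. Ann. of Math., 2015.

[21] R. Kyng, K. Luh, Z. Song. Four deviations suffice for rank 1 matrices. Adv. Math., 2020.

[22] R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

[23] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

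## Supplementary

We use the following comparison twice. If $Z$ is a centered Gaussian with covariance at most $\tau^2I$, $g$ is a standard Gaussian and $\phi$ is convex, then $\mathbb E\phi(Z)\le\mathbb E\phi(\tau g)$. To see this, add to $Z$ an independent Gaussian with the missing covariance and apply Jensen's inequality.

### Proof of Lemma 1

Corollary 1.6 of [21] states that any finite family of vectors $v$ admits signs $\epsilon_v$ with
$$\Big\|\sum_v\epsilon_vvv^\top\Big\|\le4\Big\|\sum_v\|v\|^2vv^\top\Big\|^{1/2}.\tag{4}$$

Give home $i$ exactly $m_i=1+\lfloor M\|u_i\|^2/r\rfloor$ copies of the vector $(u_i/\sqrt{m_i},\,1/\sqrt M)\in\mathbb R^{r+1}$. There are at most $2M$ copies, each of squared norm at most $\delta=2r/M$.

Let $J_0$ contain all copies. Given $J_\nu$, apply (4) to it and let $J_{\nu+1}$ be one of the two sign classes, chosen by a fair coin. Set
$$A_\nu=2^\nu\sum_{v\in J_\nu}vv^\top,\qquad w_i^\nu=\frac{2^\nu}{m_i}\,\#\{\text{copies of }i\text{ in }J_\nu\}.$$
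Each copy survives a step with probability $1/2$, so $w^\nu$ is a martingale. Clearly $w_i^0=1$ and $w_i^\nu\le2^\nu$.

The positive semidefinite matrix $A_0$ has diagonal blocks $I_r$ and $|J_0|/M\le2$, so $\|A_0\|\le3$. While $\|A_\nu\|\le4$, inequality (4) gives
$$\|A_{\nu+1}-A_\nu\|\le4\sqrt{\delta2^\nu\|A_\nu\|}\le8\sqrt{\delta2^\nu}.$$
These increments sum, over $\nu<\nu_*$, to at most $20\sqrt{\delta2^{\nu_*}}\le1/2$. By induction, $\|A_\nu-A_0\|\le1/2$ for all $\nu\le\nu_*$. The upper left block gives $\sum_iw_i^\nu u_iu_i^\top\succeq I/2$. The last diagonal entry gives $2^\nu|J_\nu|/M\le5/2$. ∎

### Proof of Lemma 2

Since $\operatorname{rank}B\le r$, the $(r+1)$st singular value of $\bar B$ is at most $\|\bar B-B\|$. Hence $(I-UU^\top)B$ and $B(I-VV^\top)$ have operator norm at most $2\|\bar B-B\|$. Both have rank at most $r$.

Put $b=2\kappa\sqrt r\,\|\bar B-B\|$. By (1),
$$\|E_j-UX_jV^\top\|_F\le\|(I-UU^\top)E_j\|_F+\|E_j(I-VV^\top)\|_F\le2b.$$
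A standard Gaussian $M\times p$ matrix has expected norm at most $\sqrt M+\sqrt p$ [22]. Since $y_0\ge T/(4p)$ and $p\le M$, we get $\mathbb Eb\le8\kappa\sigma_0\sqrt{rMp/T}$.

Let $\rho_i$ be $\kappa$ times the norm of row $i$ of $(I-UU^\top)B$. Then $\sum_i\rho_i^2\le b^2$. By (1), $\rho_i$ bounds the norm of row $i$ of $(I-UU^\top)E_j$ for every $j$. Define
$$\beta_1^2=2\max_\nu\sum_iw_i^\nu\rho_i^2,\qquad\beta=\max\{2b,\beta_1\}.$$
The maximal inequality for nonnegative martingales gives $\mathbb P(\beta_1\ge x\mid\bar B)\le2b^2/x^2$. Integration yields $\mathbb E[\beta_1\mid\bar B]\le2\sqrt2\,b$, so $\mathbb E\beta\le5\,\mathbb Eb$.

Let $G=(U^\top WU)^{-1}U^\top W^{1/2}$. Then $GW^{1/2}U=I$ and $\|G\|^2=\|(U^\top WU)^{-1}\|\le2$. The stated decomposition holds with
$$D_j=GW^{1/2}(I-UU^\top)E_jV,\qquad Z_j=GW^{1/2}\Xi_jV,$$
where $\Xi_j$ is the averaged sensor noise. Thus $\|D_j\|_F\le\beta_1$. The entries of $\Xi_j$ are independent with variance at most $\sigma^2/y$. So $Z_j$ has covariance at most $2\cdot2^{\nu(k)}(\sigma^2/y)I\preceq\tau^2I$. Different blocks and appliances use disjoint readings. ∎

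### Proof of Lemma 3

Let $\mathcal S$ be the set of $r\times r\times n$ tensors of CP rank at most $2r$ and unit Frobenius norm. Write $Z=(Z_j)_{j\in\mathcal A}$, and likewise $D,X,\hat X$. Put
$$\Gamma=\sup_{F\in\mathcal S}\langle Z,F\rangle,\qquad\Delta=\hat X-X.$$
The tensor $\Delta$ is a limit of tensors of rank at most $2r$. Comparing the fit with the feasible point $X$ gives
$$\|\Delta\|_F^2\le2\langle D+Z,\Delta\rangle\le2(\sqrt n\,\beta+\Gamma)\|\Delta\|_F.$$
This is the claimed inequality. The function $\Gamma$ is 1-Lipschitz in $Z$, so the Gaussian Poincaré inequality bounds its variance by $\tau^2$.

It remains to bound the mean. Tensors of rank at most $2r$ form the image of a cubic polynomial map $f$ in $d=2r(2r+n)$ variables. Warren's theorem [12] states that $m\ge d$ polynomials of degree at most 3 in $d$ variables realize at most $(12em/d)^d$ sign patterns in $\{\pm1\}^m$.

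Let $P\subset\mathcal S$ be finite and $\varepsilon$-separated, with $0<\varepsilon\le2$. Write $|P|=e^{dx}$ and suppose that $x\ge1$. A Gaussian hyperplane separates two points of $P$ with probability equal to their angle divided by $\pi$, which is at least $\varepsilon/\pi$. Draw
$$m=\lceil2\pi dx/\varepsilon\rceil\in[d,\,9dx/\varepsilon]$$
independent standard Gaussian normals $g_1,\dots,g_m$. The probability that some pair is never separated is at most $\frac12|P|^2e^{-m\varepsilon/\pi}\le\frac12$. Almost surely no point of $P$ lies on a hyperplane.

So for some choice of normals, the polynomials $\langle g_i,f(\cdot)\rangle$ realize at least $|P|$ strict sign patterns. Warren's theorem gives $e^x\le300x/\varepsilon$. Since $x\le e^{x/2}$,
$$\log|P|\le2d\log(300/\varepsilon).$$
This also holds when $x<1$. Dudley's entropy integral [22] now gives
$$\mathbb E[\Gamma\mid\mathcal F]\lesssim\tau\int_0^2\sqrt{d\log(300/\varepsilon)}\,d\varepsilon\lesssim\tau\sqrt{r(n+r)}.\qquad∎$$

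### Proof of Lemma 4

Put $x_j=D_j-\Delta_j$, so that $\mathrm{Unc}(j)=\langle x_j+Z_j',\,x_j+Z_j''\rangle$. Define $\xi_j\ge0$ by
$$\xi_j^2=\Big\langle\frac{x_j}{\|x_j\|_F},\,Z_j'+Z_j''\Big\rangle^2+2\,|\langle Z_j',Z_j''\rangle|,$$
where the first term is zero if $x_j=0$. Expanding the score and using $2ab\le a^2+b^2$ gives
$$\|x_j\|_F^2-\xi_j^2\le2\,\mathrm{Unc}(j)\le3\|x_j\|_F^2+\xi_j^2.\tag{5}$$

Given $\mathcal F$, the matrices $x_j,Z_j',Z_j''$ are independent, and $\langle Z_j',Z_j''\rangle$ has second moment at most $\tau^4r^2$. Therefore $\mathbb E[\xi_j^2\mid\mathcal F]\le2\tau^2+2\tau^2r\le4\tau^2r$.

Let $\bar x$ and $\bar\xi$ be the root mean squares of $\|x_j\|_F$ and $\xi_j$ over $\mathcal A$. Lemma 3 gives $\bar x\le3\beta+2\Gamma/\sqrt n$.

Suppose at least $n/2$ scores are at least $\mathrm{Unc}(j)$. Averaging the upper bound in (5) over those indices gives $2\,\mathrm{Unc}(j)\le6\bar x^2+2\bar\xi^2$. The lower bound in (5) then yields
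$$\|\Delta_j\|_F\le\beta+\|x_j\|_F\le9\beta+\frac{5\Gamma}{\sqrt n}+\xi_j+2\bar\xi.$$
By Lemma 3, $5\,\mathbb E[\Gamma\mid\mathcal F]/\sqrt n\le C\tau(\sqrt r+r/\sqrt n)$. The lemma follows with
$$\zeta_j=C\tau\sqrt r+5\big|\Gamma-\mathbb E[\Gamma\mid\mathcal F]\big|+\xi_j+2\bar\xi.\qquad∎$$

### Proof of Theorem 1(a)

Put $\theta_\ell=\sigma/\sqrt{\alpha_\ell k_\ell T}$. In round $\ell$ we have $\tau\le14\sqrt{Mp}\,\theta_\ell$.

Let $\ell(j)$ be the round that finalizes $j$. In that round, $j$ and all retained appliances have score at least $\mathrm{Unc}(j)$, so Lemma 4 applies. Together with Lemma 2, it gives
$$\mathrm{RMSE}(j)\le\frac{10\beta}{\sqrt{Mp}}+\frac{Cr\,\theta_{\ell(j)}}{\sqrt{N_{\ell(j)}}}+\sum_\ell\mathbf 1\{j\in\mathcal A_\ell\}\frac{\zeta_{j\ell}}{\sqrt{Mp}}.$$

Let $\pi_{j\ell}=\mathbb P(j\in\mathcal A_\ell)$, so that $\sum_j\pi_{j\ell}^q\le\sum_j\pi_{j\ell}=N_\ell$. The set $\mathcal A_\ell$ is determined before round $\ell$. Hence the last sum has expectation at most $C\sqrt r\sum_\ell\pi_{j\ell}\theta_\ell$. By Jensen's inequality,
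$$\Big(\mathbb E\frac{\theta_{\ell(j)}}{\sqrt{N_{\ell(j)}}}\Big)^q\le\sum_\ell\pi_{j\ell}\Big(\frac{\theta_\ell}{\sqrt{N_\ell}}\Big)^q.$$
Minkowski's inequality over $j$ now gives
$$R_q\lesssim\kappa\sigma_0\sqrt{\frac rT}+r\Big[\sum_\ell\frac{N_\ell}N\Big(\frac{\theta_\ell}{\sqrt{N_\ell}}\Big)^q\Big]^{1/q}+\sqrt r\sum_\ell\Big(\frac{N_\ell}N\Big)^{1/q}\theta_\ell.\tag{6}$$
For $q=\infty$, the middle term is $r\max_\ell\theta_\ell/\sqrt{N_\ell}$.

For HalfSense, $\theta_\ell=\sigma\sqrt{N_\ell}/(\alpha_\ell\sqrt{KT})$, with $\alpha_\ell^{-1}\le5\min\{\ell^2,L\}$ and $N_\ell\le2^{1-\ell}N$. Since $\ell^{2q}2^{-\ell/2}\le(Cq)^{2q}$,
$$\Big(\sum_\ell2^{1-\ell}\min\{\ell^2,L\}^q\Big)^{1/q}\lesssim\min\{q^2,L\}.$$
So the middle term of (6) is at most $C\sigma r\min\{q^2,L\}/\sqrt{KT}$. The last term is at most $C\sigma\sqrt{rN/(KT)}$, because $\sum_\ell\ell^22^{-\ell/2}<\infty$. ∎

### Proof of Theorem 1(b)

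**Reduction to testing.** We use Assouad's argument [23]. Consider tensors indexed by $\omega\in\{\pm1\}^m$ and a set $\mathcal J$ of appliances with these properties:

- Each slice $E_j$, $j\in\mathcal J$, depends on $g$ of the bits.
- Every bit is used by equally many of these slices.
- Changing $z$ of the bits of $E_j$ moves it by at least $\gamma\sqrt z$ in Frobenius norm.

Let $P_\omega$ be the law of the policy's transcript, including its random seed. Let $\bar v$ be the average total variation distance between $P_\omega$ and $P_{\omega'}$ over pairs that differ in one bit. Then
$$\max_\omega\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\mathbb E_\omega\mathrm{RMSE}(j)\ge\frac{\gamma\sqrt g\,(1-\bar v)}{4\sqrt{Mp}}.\tag{7}$$
To see this, decode the bits of $E_j$ from the candidate slice nearest to $\hat E_j$. If $z$ bits are wrong, then $\|\hat E_j-E_j\|_F\ge\gamma\sqrt z/2\ge\gamma z/(2\sqrt g)$. The two-point testing bound shows that $z$ has average expectation at least $g(1-\bar v)/2$.

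**Common notation.** Let the columns of $U_0\in\mathbb R^{M\times r}$ be the normalized indicators of $r$ disjoint groups of $\lfloor M/r\rfloor$ homes. Let $V_0$ consist of the first $r$ columns of $I_p$.

Add a small positive constant to all their entries to obtain $U_+$ and $V_+$. We choose it so that all singular values lie in $[0.9,1.1]$ and each row of $U_+$ has squared norm at most $3r/M$.

Form $\lfloor N/2\rfloor$ disjoint pairs of appliances, and let $\mathcal J$ be their union, so that $|\mathcal J|\ge2N/3$. Give the members of each pair the signs $\chi_j=+1$ and $\chi_j=-1$. Put $\chi_j=0$ outside $\mathcal J$.

**Sensor noise.** Assume $\sigma>0$. We use slices
$$E_j=U_+(\lambda I+\chi_j\Theta_j)V_+^\top$$
from one of two families.

- *Family I.* Each pair has its own $r$ bits. For both members, $\Theta_j$ is $\varepsilon$ times the diagonal matrix of these bits. Here $g=r$ and $m=r\lfloor N/2\rfloor$.
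- *Family II.* All $\Theta_j$ equal $\lambda'\,\mathrm{diag}(1,\dots,r)+\varepsilon\Omega$, where $\Omega$ is a symmetric sign matrix. Here $g=m=r(r+1)/2$.

For any fixed $\varepsilon$, both families lie in $\mathcal E_\kappa$ once $\lambda'$ and then $\lambda$ are large. Indeed, write $\Theta_j=O\,\mathrm{diag}(\vartheta_j)O^\top$ with $O$ orthogonal. In Family I take $O=I$. In Family II we can take $O\to I$ as $\lambda'\to\infty$. Thus $H=U_+O$ and $S=V_+O$ are positive for large $\lambda'$, and $a_j=\lambda\mathbf 1+\chi_j\vartheta_j$ is positive for large $\lambda$.

Moreover, $B=N\lambda U_+V_+^\top$. The matrices $U_+^\top U_+$ and $V_+^\top V_+$ are positive definite, and $I+\chi_j\Theta_j/\lambda\to I$. Hence (1) holds with $2/N$ in place of $\kappa$ for large $\lambda$. In both families we may take $\gamma=\varepsilon$.

The bills do not depend on $\omega$. Let $F_e$ be the zero-one matrix marking the positions of bit $e$ in $\Theta_j$. Flipping this bit shifts one cycle of readings at $(i,j)$ by $\pm2\varepsilon V_+F_eu$, where $u$ is row $i$ of $U_+$. Over the bits of $E_j$, the sum $\sum_e\|F_eu\|^2$ equals $\|u\|^2$ in Family I and $r\|u\|^2$ in Family II. Both are at most $6g/M$.

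Each sensor reports during at most $2T/p$ cycles. Suppose the expected number of sensors on $\mathcal J$ is at most $K'$ under every $\omega$. The chain rule for relative entropy, which allows adaptive installation, gives
$$\frac1m\sum_e\mathrm{KL}(P_\omega\,\|\,P_{\omega^e})\le\frac{30K'T\varepsilon^2g}{mMp\sigma^2},$$
where $\omega^e$ is $\omega$ with bit $e$ flipped.

Choose $\varepsilon^2=mMp\sigma^2/(60K'Tg)$. The inequalities of Pinsker and Jensen give $\bar v\le1/2$. By (7),
$$\max_\omega\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\mathbb E_\omega\mathrm{RMSE}(j)\gtrsim\sigma\sqrt{\frac m{K'T}}.\tag{8}$$
Taking $K'=K$ in the two families proves $\sup R_1\gtrsim\sigma\sqrt{r(N+r)/(KT)}$.

**Bill noise.** Assume $\sigma_0>0$. Put $r'=\lfloor r/2\rfloor$ and $\eta=2/(N\kappa)\le1/2$. For $c\le r'$, let $f_c$ and $f_c'$ be the sum and the difference of the standard basis vectors of $\mathbb R^p$ with indices $2c-1$ and $2c$. Let $\omega_c\in\{\pm1\}^M$.

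For each $c$ we use two components, labelled $+$ and $-$:

- The home vectors are $h_c^\pm=\lambda u_c^\pm\pm\varepsilon\omega_c$, where $u_c^+$ and $u_c^-$ are columns $2c-1$ and $2c$ of $U_+$.
- The season vectors are $(f_c\pm\eta f_c')/2$.
- The appliance coefficients are $1\pm\chi_j$.

For large $\lambda$, all factors are nonnegative and the $M\times2r'$ home matrix has condition number at most 2. With $x_c=(h_c^++h_c^-)/2$ and $z_c=(h_c^+-h_c^-)/2$,
$$E_j=\sum_c\big[(x_c+\chi_jz_c)f_c^\top+\eta(z_c+\chi_jx_c)f_c'^\top\big],\qquad B=N\sum_c\big[x_cf_c^\top+\eta z_cf_c'^\top\big].$$

We check (1). For $v\in\mathbb R^M$, put $Q=\sum_c(\langle v,x_c\rangle^2+\langle v,z_c\rangle^2)$. Then $\|v^\top E_j\|^2\le5Q$ and $\kappa^2\|v^\top B\|^2\ge8Q$, which proves the first condition. For the second, the entries of $a_j$ lie in $[0,2]$ and $B=NHS^\top$. The bound on the condition number gives $\|E_jy\|\le(4/N)\|By\|$ for all $y$.

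Flipping the bit $\omega_c(i)$ changes only home $i$. It shifts one cycle of that home's bills by $\pm(4\varepsilon/\kappa)f_c'$. Take $\varepsilon^2=p\kappa^2\sigma_0^2/(256T)$. The laws of the two complete bill arrays then have relative entropy at most $1/8$, so they can be coupled to agree with probability at least $3/4$.

Use the same seed and sensor noise in both runs. If the bills agree and the first run never instruments home $i$, the transcripts coincide. Therefore
$$\mathrm{TV}(P_\omega,P_{\omega^e})\le\tfrac14+P_\omega(\text{home }i\text{ is instrumented}).$$
At most $K\le M/2$ homes are instrumented, so $\bar v\le3/4$. Apply (7) with $g=m=Mr'$ and $\gamma=2\varepsilon$. This gives $\sup R_1\gtrsim\kappa\sigma_0\sqrt{r/T}$.

The larger of the sensor and bill bounds is at least half their sum. ∎

### Proof of Theorem 2

**Lower bound.** By Theorem 1(b), only the term $r^2N^{1-2/q}$ remains. Use Family II with $\mathcal J$ equal to a single pair and with $K'=3K/N$.

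The same $\varepsilon,\lambda',\lambda$ work for every pair, so $B$ depends neither on the pair nor on $\omega$. The installations of a passive policy therefore have the same law in all these cases. Some pair receives at most $K/\lfloor N/2\rfloor\le K'$ sensors in expectation. For that pair, (8) gives
$$\sup R_q\gtrsim N^{-1/q}\,\sigma r\sqrt{N/(KT)}.$$

**Upper bound.** Run Algorithm 1 with $k_\ell=K/N$ in every round. All sensors are installed in the first round, so this policy is passive. Put $s=\sigma\sqrt{N/(KT)}$. Then $\theta_\ell=s/\sqrt{\alpha_\ell}$, and $\alpha_1\ge1/5$. Each case below carries the additional term $C\kappa\sigma_0\sqrt{r/T}$ from Lemma 2.

For $q\le2$, output the first-round fit for all appliances. Lemma 3 and convexity of the norm bound $R_2$ by $Cs\sqrt{r+r^2/N}$.

For $2<q<\infty$, use (6), whose proof holds for these $k_\ell$. Since $\alpha_\ell^{-1}\le5\ell^2$, its last term is at most $C_qs\sqrt r$. Also $N_\ell\ge2^{L-\ell}$ and $\alpha_\ell^{-1}\le5(L+1-\ell)^2$. Hence its middle term is at most
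$$CsrN^{-1/q}\Big(\sum_{h\ge0}2^{-h(q/2-1)}(h+1)^q\Big)^{1/q}\le C_qsrN^{-1/q}.$$

For $q=\infty$, output $UY_jV^\top$ from the first round. Since $\mathbb E\|Z_j\|_F\le\tau r$, the bound is $Csr$. ∎

### Proof of Proposition 3

Take $H=U_0$, $S=V_0$ and all entries of the appliance factors equal to $\lambda$. With fewer than $(N-1)r$ sensors, some group $c$ of homes receives at most $N-2$ sensors. Two appliances $j\ne j'$ are then unmetered in that group. For some fixed triple $(c,j,j')$, this event has probability at least $1/(rN^2)$.

Change coordinate $c$ of $a_j$ to $2\lambda$, and that of $a_{j'}$ to $0$. Both tensors lie in $\mathcal E_\kappa$ and have the same bills. With a common seed and common noise, their transcripts coincide on the event above. Their $j$th slices differ by $\lambda$ in Frobenius norm. One of the two tensors therefore has
$$R_1\ge\frac{\lambda}{2rN^3\sqrt{Mp}}.$$
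Let $\lambda\to\infty$. ∎
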